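# Matching Samples Into a Schrödinger Bridge: An Instance-Wise Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stromme (2023) showed that $n$ samples from each of two marginals can be turned into one path whose law is within relative entropy $B_n$ of the Schrödinger bridge. Here $B_n$ is the rescaled bias of the empirical entropic optimal transport cost. We prove a converse for trajectory reconstruction, where the same samples must be joined into $n$ paths, which are compared jointly with $n$ independent bridges. For all marginals with finite second moment and finite entropy, every procedure that matches the two samples has relative entropy at least $B_n/48$ per path, and a Gibbs random matching has at most $B_n$. This holds for every dimension, sample size and regularization parameter. For sub-Gaussian marginals and fixed regularization, the optimal error equals $B_n$ up to an additive term of order $1/n$, ignoring logarithms. The lower bound comes from a new entropy inequality for random matchings of independent samples.

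## 1 INTRODUCTION

Many experiments record a population at two times without recording which individual went where. The Schrödinger bridge is a standard model for the missing trajectories. Given $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\eta>0$, its endpoints follow the solution $\pi_\star$ of the entropic optimal transport (OT) problem

$$S_\star:=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[\|x-y\|^2]+\frac1\eta\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).\tag{1.1}$$

Joining these endpoints by a Brownian bridge with diffusion $1/(2\eta)$ gives the Schrödinger bridge $D_\star$ (Léonard, 2014).

### 1.1 The Plug-in Sampler

Suppose that $\mu$ and $\nu$ are known only through $n$ samples from each. Stromme (2023) solves (1.1) between the empirical measures, draws one pair from the solution, and joins it by a Brownian bridge. Let $\hat D_n$ be the law of this path and $\hat S_n$ the empirical cost. Theorem 5 of that paper states that

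$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\leqslant B_n:=\eta\,\mathbb E[\hat S_n-S_\star].\tag{1.2}$$

This gives the rate $n^{-1/2}$ for sub-Gaussian marginals. It leaves open whether the bias $B_n$ is a real obstruction to sampling. For a single path it need not be, since (1.2) can be loose by a factor of order $n$ (Proposition 9).

### 1.2 Trajectory Reconstruction

The plug-in sampler spends a whole batch on each path. In the application that motivates it, there is one batch, and every observed particle needs a trajectory. We therefore ask for $n$ paths from $n$ samples of each marginal. If $\mathbf D$ is their joint law, we measure the error by

$$\frac1n\mathrm{KL}(\mathbf D\,\|\,D_\star^{\otimes n}).\tag{1.3}$$

This accounts both for the law of each path and for the dependence between paths.

### 1.3 Contributions

Let $\mathcal E_n$ be the smallest error (1.3) among procedures that use each sample point exactly once. Our main result, Theorem 6, is that for all marginals with finite second moment and finite entropy,

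$$\frac1{48}B_n\leqslant\mathcal E_n\leqslant B_n .$$

Thus the guarantee (1.2) can be obtained for $n$ paths from one batch in place of $n$ batches. In that form it cannot be improved by more than a universal factor, for any pair of marginals. The lower bound holds even if the procedure knows $\mu$ and $\nu$. It also covers every $n$-path procedure whose error is finite for all such marginals, because these procedures must use each point exactly once (Proposition 5).

For $\sigma^2$-sub-Gaussian marginals, Theorem 8 gives the more precise estimate

$$0\leqslant B_n-\mathcal E_n\lesssim\big(1+\eta\sigma^2\ln(en)\big)^{d/2}\cdot\frac{\ln(en)}n,$$

where $\lesssim$ hides a constant depending only on $d$. An example shows that $1/48$ cannot be replaced by a number larger than $1/2$. It also shows that the exponent in the rate $n^{-1/2}$ for $\mathcal E_n$ cannot be improved without exponential dependence on $\eta$.

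### 1.4 Related Work

Upper bounds on $B_n$ appear in Mena and Niles-Weed (2019), Rigollet and Stromme (2022), and González-Sanz et al. (2026). By Theorem 6 they all bound $\mathcal E_n$. Minimax lower bounds for estimating entropic costs and coupling densities are given in arXiv:2612.36049. Those are worst-case statements about estimation, whereas ours concerns sampling and holds instance by instance.

The Gibbs matching is the discrete Schrödinger bridge of Pal and Wong (2020) and Harchaoui et al. (2020). The latter identify it as the conditional law of the pairing given the unpaired points, and prove contiguity and limit theorems under spectral assumptions. Its normalizing constant is a permanent. Asymptotics for such permanents, under regularity assumptions, are studied by McCullagh (2014), Ottolini and Starr (2026), and Duan et al. (2026).

The same permanent is the likelihood ratio in the broken sample problem, where one tests independent samples against shuffled pairs. Bai and Hsing (2005) and Jiao et al. (2025) compute its second moment and determine when consistent testing is possible. Han and Niles-Weed (2024) bound a related $\chi^2$ divergence. By Lemma 12, our theorem determines the relative entropy of the independent model with respect to the shuffled one up to a universal factor, at every sample size. We know of no earlier estimate of this kind.

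Our upper bound is short. It combines the duality computation behind (1.2) with matrix scaling and the van der Waerden inequality, as in Linial et al. (2000). The lower bound is the main work. It uses the second moment formula of Bai and Hsing, and a comparison with sequential sampling in the spirit of Radhakrishnan (1997) and Anari and Rezaei (2019).

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

Put $\rho:=\mu\otimes\nu$. The samples are $\mathcal X=(x_1,\dots,x_n)$ and $\mathcal Y=(y_1,\dots,y_n)$, with empirical measures $\hat\mu_n,\hat\nu_n$, and $z_i:=(x_i,y_i)$. A plain $\mathbb E$ integrates $(z_1,\dots,z_n)$ against $\rho^{\otimes n}$, while $\mathbb E_Q$ integrates the same coordinates against $Q$.

For a permutation $\tau\in\mathfrak S_n$, write $\mathcal Y_\tau:=(y_{\tau(1)},\dots,y_{\tau(n)})$. To *shuffle* is to replace $\mathcal Y$ by $\mathcal Y_\tau$ for an independent uniform $\tau$. For a density $p$ with respect to $\rho$, set

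$$L_m^p:=\frac1{m!}\sum_{\tau\in\mathfrak S_m}\prod_{j=1}^mp(x_j,y_{\tau(j)}),\qquad L_0^p:=1.$$

This is the density of $m$ independent draws from $p\rho$ after shuffling.

### 2.2 Duality for Entropic Optimal Transport

There are potentials $f_\star\in L^1(\mu)$ and $g_\star\in L^1(\nu)$ such that

$$p_\star(x,y):=\frac{\mathrm d\pi_\star}{\mathrm d\rho}(x,y)=e^{\eta(f_\star(x)+g_\star(y)-\|x-y\|^2)},\qquad S_\star=\mu(f_\star)+\nu(g_\star).\tag{2.1}$$

See Stromme (2023, Section 2.2). The same identities hold for the empirical problem, with density $p_n$, potentials $\hat f_n,\hat g_n$ and value $\hat S_n$. The matrix $(p_n(x_a,y_b)/n)_{a,b}$ is doubly stochastic.

### 2.3 Previous Results on Entropy and Permanents

We use the chain rule, the data processing inequality, and the following standard facts (Polyanskiy and Wu, 2025).

**Proposition 1.**

*(a) If $F$ is $Q$-integrable, then $\mathbb E_QF\leqslant\mathrm{KL}(Q\,\|\,P)+\ln\mathbb E_Pe^F$.*

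*(b) If $Q$ has marginals $Q_i$, then $\mathrm{KL}(Q\,\|\bigotimes_iP_i)\geqslant\sum_i\mathrm{KL}(Q_i\,\|\,P_i)$.*

*(c) If $Q$ is exchangeable on $n$ coordinates and $Q^{(m)}$ is the law of $m$ of them, then $\mathrm{KL}(Q^{(m)}\,\|\,P^{\otimes m})\leqslant\frac mn\mathrm{KL}(Q\,\|\,P^{\otimes n})$.*

Part (c) is a form of Han's inequality. It holds because the successive terms in the chain rule are nondecreasing.

**Theorem 2** (Egorychev, 1981; Falikman, 1981)**.** *A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$.*

Let $\pi\in\Pi(\mu,\nu)$ have a bounded density $p$ with respect to $\rho$. It has a singular value decomposition

$$p(x,y)=1+\sum_{i\geqslant1}\lambda_i\phi_i(x)\psi_i(y),$$

where $0<\lambda_i\leqslant1$, and $(\phi_i)$ and $(\psi_i)$ are centered orthonormal systems in $L^2(\mu)$ and $L^2(\nu)$. Put

$$\chi:=\sum_i\lambda_i^2=\rho(p^2)-1,\qquad\Lambda:=-\sum_i\ln(1-\lambda_i^2)\in[\chi,\infty].\tag{2.2}$$

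**Proposition 3** (Bai and Hsing, 2005; Jiao et al., 2025)**.** *For every $m$, we have $\mathbb E_{\pi^{\otimes m}}L_m^p\leqslant e^\Lambda$.*

We recall the reason. By symmetry the left side equals $\|L_m^p\|^2_{L^2(\rho^{\otimes m})}$. Set $\lambda_0=1$ and $\phi_0=\psi_0=1$. Then $L_m^p=\sum_A(\prod_{i\in A}\lambda_i)\,\phi_A\otimes\psi_A$, where $A$ runs over multisets of $m$ indices and $\phi_A,\psi_A$ are the normalized symmetric products. These are orthonormal, so the squared norm is $\sum_A\prod_{i\in A}\lambda_i^2\leqslant\prod_{i\geqslant1}(1-\lambda_i^2)^{-1}$.

### 2.4 Assumptions

As in Stromme (2023), all marginals have finite second moment and finite entropy with respect to Lebesgue measure. In particular they have no atoms. A marginal is $\sigma^2$-sub-Gaussian if each centered projection $\xi$ onto a unit vector satisfies $\mathbb Ee^{t\xi}\leqslant e^{\sigma^2t^2/2}$ for all $t$. We assume this only where stated.

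## 3 MAIN RESULTS

### 3.1 Sampling $n$ Paths From One Batch

**Definition 4.** *A sampler is a Markov kernel taking $(\mathcal X,\mathcal Y)$ to $n$ continuous paths. Its error at $(\mu,\nu)$ is (1.3), where $\mathbf D$ is the unconditional law of its output. It is a matching sampler at $(\mu,\nu)$ if, almost surely, the initial points are a rearrangement of $\mathcal X$ and the final points are a rearrangement of $\mathcal Y$. We let $\mathcal E_n$ be the infimum of the error over matching samplers.*

A sampler that is to work for unknown marginals must be of this kind.

**Proposition 5.** *If a sampler has finite error at every pair of marginals, then it is a matching sampler at every pair.*

The following sampler does not use any knowledge of $\mu$ or $\nu$.

**Algorithm 1** Gibbs Matching Sampler.

```
Input:  Samples x_1,…,x_n and y_1,…,y_n, and η > 0.
Output: n random paths.
    draw a permutation τ with probability ∝ exp(−η Σ_i ‖x_i − y_τ(i)‖²)
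    for each i, independently, draw a Brownian bridge ω_i
        from x_i to y_τ(i) with diffusion 1/(2η)
    return ω_1,…,ω_n
```

Our bounds refer to an exact draw of $\tau$. Its law can be approximated in total variation in polynomial time (Jerrum et al., 2004).

**Theorem 6.** *For all $n\geqslant1$, $d\geqslant1$ and $\eta>0$, and all marginals as in Section 2.4, Algorithm 1 attains $\mathcal E_n$, and*

$$\frac{\eta}{48}\,\mathbb E[\hat S_n-S_\star]\leqslant\mathcal E_n\leqslant\eta\,\mathbb E[\hat S_n-S_\star].$$

At the level of endpoints, the proof works for any cost in $L^1(\rho)$ for which (2.1) holds with integrable potentials.

For $\sigma^2$-sub-Gaussian marginals, Mena and Niles-Weed (2019) give $B_n\lesssim(1+\eta\sigma^2)^{C_d}n^{-1/2}$, with an exponent $C_d$ depending only on $d$. The output of Algorithm 1 is exchangeable, so Proposition 1(c) yields the following.

**Corollary 7.** *The joint law of any $k\leqslant n$ outputs of Algorithm 1 has relative entropy at most $kB_n$ with respect to $D_\star^{\otimes k}$. For $\sigma^2$-sub-Gaussian marginals this is $\lesssim(1+\eta\sigma^2)^{C_d}\,k/\sqrt n$.*

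### 3.2 Sharpness of the Rate and the Constants

At the scale $n^{-1/2}$, the factor $48$ disappears.

**Theorem 8.** *If $\mu$ and $\nu$ are $\sigma^2$-sub-Gaussian, then*

$$0\leqslant B_n-\mathcal E_n\lesssim\big(1+\eta\sigma^2\ln(en)\big)^{d/2}\cdot\frac{\ln(en)}n.$$

One pair of marginals shows the limits of these results.

**Proposition 9.** *Let $\mu=\nu$ be uniform on the union of the balls of radius $1/8$ centered at $\pm e_1$.*

*(i) If $\eta\geqslant\ln(4\sqrt n)$, then $\mathcal E_n\geqslant\eta/(4\sqrt n)$.*

*(ii) For fixed $n$, as $\eta\to0$,*

$$\frac{\mathcal E_n}{B_n}\to\frac n{2n-1},\qquad\frac{\mathrm{KL}(\hat D_n\,\|\,D_\star)}{B_n}\to\frac{2n-1}{n^2}.$$

Take $\eta=\ln(4\sqrt n)$ in (i) and let $n\to\infty$. This rules out any bound $\mathcal E_n\leqslant e^{o(\eta)}n^{-1/2-\epsilon}$ with $\epsilon>0$, and Theorem 8 shows that $\mathcal E_n/B_n\to1$ along this sequence. By (ii), the best universal constant in the lower bound lies in $[1/48,1/2]$, and the single-path inequality (1.2) has no converse with a universal constant.

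### 3.3 An Entropy Inequality for Random Matchings

Call a law $Q$ of $(z_1,\dots,z_n)$ a *matching law* if it is exchangeable and shuffling turns it into $\rho^{\otimes n}$. Such a law has a density $q\leqslant n!$ with respect to $\rho^{\otimes n}$. We take a version that is everywhere exchangeable and satisfies $\sum_\tau q(\mathcal X,\mathcal Y_\tau)=n!$. Define

$$w_{ab}:=\frac1{(n-1)!}\sum_{\tau:\,\tau(a)=b}q(\mathcal X,\mathcal Y_\tau).$$

The matrix $w/n$ is doubly stochastic, and gives the probability that $x_a$ is matched to $y_b$. It is *equivariant*: permuting $\mathcal X$ permutes its rows, and permuting $\mathcal Y$ permutes its columns. By symmetry of $\rho^{\otimes n}$,

$$\mathbb E_QF=\mathbb E[w_{11}F]\quad\text{whenever $F$ is symmetric in }y_2,\dots,y_n.\tag{3.1}$$

Hence the law $\pi\in\Pi(\mu,\nu)$ of $z_1$ under $Q$ has density $p=\mathbb E[w_{11}\,|\,z_1]\leqslant n$. Set

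$$T:=\mathrm{KL}(Q\,\|\,\pi^{\otimes n}),\qquad J:=\mathbb E_Q\ln\frac{w_{11}}{p(z_1)}=\mathbb E[w_{11}\ln w_{11}]-\rho(p\ln p).$$

Both are finite because the densities are bounded. The quantity $T$ is the total correlation of the matched pairs. To interpret $J$, keep the first pair and shuffle the rest. Then $J$ is the relative entropy of the result with respect to $\pi\otimes\rho^{\otimes(n-1)}$.

**Theorem 10.** *Every matching law satisfies $nJ\leqslant48\,T$.*

When $\pi=\rho$, this follows with constant $2$ from the entropy form of the permanent inequality of Carlen et al. (2006). In general, both $nJ$ and $T$ are obtained by subtracting $n\,\mathrm{KL}(\pi\,\|\,\rho)$ from the quantities compared there. That term can be of order $n$ while $T$ stays bounded, which is the source of the difficulty.

Theorem 10 does not mention a target law. It therefore also limits deterministic rules, such as the unregularized optimal assignment.

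**Corollary 11.** *Suppose a matching sampler chooses its set of pairs as a deterministic function of the two unordered samples. Then, for every law $D$ on paths,*

$$\mathrm{KL}(\mathbf D\,\|\,D^{\otimes n})\geqslant\frac1{47}\ln\frac{n^n}{n!}=\frac{n-O(\ln n)}{47}.$$

Indeed, the pairs in uniformly random order have a matching law with $q\in\{0,n!\}$ and $w_{11}\in\{0,n\}$ almost surely. So $\ln(n^n/n!)=nJ-T\leqslant47\,T$. The claim follows by data processing, since $T$ is the smallest relative entropy of $Q$ with respect to a product law.

## 4 PROOF OF THEOREM 6

We reduce Theorem 6 to Theorem 10 with two lemmas. Write $L^\star:=L_n^{p_\star}$.

**Lemma 12.** *The endpoints of the output of Algorithm 1 have a matching law $Q_G$, and Algorithm 1 attains $\mathcal E_n$. Moreover,*

$$n\mathcal E_n=\mathrm{KL}(Q_G\,\|\,\pi_\star^{\otimes n})=\mathrm{KL}(\rho^{\otimes n}\,\|\,L^\star\rho^{\otimes n})=-\mathbb E\ln L^\star.$$

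**Lemma 13.** *Let $w$ be an equivariant matrix function of the samples, with $w/n$ doubly stochastic. Then*

$$B_n\leqslant\mathbb E\Big[w_{11}\ln\frac{w_{11}}{p_\star(z_1)}\Big],$$

*with equality when $w_{ab}=p_n(x_a,y_b)$.*

For the upper bound, (2.1) gives

$$p_\star(x_a,y_b)=p_n(x_a,y_b)\,e^{\eta(f_\star-\hat f_n)(x_a)}\,e^{\eta(g_\star-\hat g_n)(y_b)}.$$

The row and column factors come out of the permanent. Theorem 2 then yields

$$\ln L^\star\geqslant n\eta\big(\hat\mu_n(f_\star)+\hat\nu_n(g_\star)-\hat S_n\big).$$

Taking expectations and using Lemma 12, we obtain $\mathcal E_n\leqslant B_n$.

For the lower bound, apply the notation of Section 3.3 to $Q_G$. The two lemmas give

$$\mathcal E_n=\mathrm{KL}(\pi\,\|\,\pi_\star)+\frac Tn,\qquad B_n\leqslant\mathrm{KL}(\pi\,\|\,\pi_\star)+J.\tag{4.1}$$

Theorem 10 now implies $B_n\leqslant48\,\mathcal E_n$. It remains to prove the lemmas and Proposition 5.

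*Proof of Lemma 12.* The potentials contribute the same factor to every permutation, so Algorithm 1 draws $\tau$ with probability $\prod_ip_\star(x_i,y_{\tau(i)})/(n!L^\star)$. Thus $Q_G$ has density $\prod_ip_\star(z_i)/L^\star$, and is a matching law. Since $L^\star$ is unchanged by shuffling,

$$\mathrm{KL}(Q_G\,\|\,\pi_\star^{\otimes n})=-\mathbb E_{Q_G}\ln L^\star=-\mathbb E\ln L^\star.$$

Attaching independent Brownian bridges to both laws does not change this relative entropy.

Now take any matching sampler. Keep only the endpoints of its paths, put the pairs in uniformly random order, and shuffle. This operation sends $\mathbf D$ to $\rho^{\otimes n}$, and sends $D_\star^{\otimes n}$ to $L^\star\rho^{\otimes n}$. Data processing gives $\mathrm{KL}(\mathbf D\,\|\,D_\star^{\otimes n})\geqslant-\mathbb E\ln L^\star$. □

*Proof of Lemma 13.* The matrix $w/n^2$ is a coupling of $\hat\mu_n$ and $\hat\nu_n$. By (2.1),

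$$\begin{aligned}\eta\hat S_n&\leqslant\frac1{n^2}\sum_{a,b}w_{ab}\big(\eta\|x_a-y_b\|^2+\ln w_{ab}\big)\\&=\eta\big(\hat\mu_n(f_\star)+\hat\nu_n(g_\star)\big)+\frac1{n^2}\sum_{a,b}w_{ab}\ln\frac{w_{ab}}{p_\star(x_a,y_b)},\end{aligned}$$

with equality for the optimal coupling. The first term has mean $\eta S_\star$, and the $n^2$ summands have equal means by equivariance. □

*Proof of Proposition 5.* Suppose that, with positive probability, some path starts outside $\{x_1,\dots,x_n\}$. Since $\mu$ has no atoms, the balls with rational center and radius and with $\mu$-mass below $1/2$ form a countable base. So there is one such ball $U$ for which, with positive probability, some path starts in $U$ while no $x_i$ lies in $U$.

Let $\mu':=\mu(\,\cdot\,|\,U^c)$, which satisfies our assumptions. Sampling from $\mu'$ amounts to conditioning on no $x_i$ lying in $U$. Thus under $(\mu',\nu)$ some path still starts in $U$ with positive probability. As $\mu'(U)=0$, the error at $(\mu',\nu)$ is infinite, a contradiction.

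Hence all paths start in $\mathcal X$, and likewise all end in $\mathcal Y$. Under $D_\star^{\otimes n}$, the initial points are almost surely distinct, as are the final points. Finite error forces the same for the sampler, so each point is used exactly once. □

## 5 PROOF OF THEOREM 10

If $n=1$ then $J=0$, so let $n\geqslant2$. Let $\lambda_i$, $\chi$ and $\Lambda$ be the quantities (2.2) for the density $p\leqslant n$ of a single matched pair. Put $\hat\chi:=\mathbb E[w_{11}^2]-1$.

The first lemma compares $Q$ with a procedure that removes $n-m$ pairs one at a time according to $w$, and then matches the remaining points according to $p$.

**Lemma 14.** *For $0\leqslant m<n$,*

$$(n-m)J\leqslant T+\mathbb E_Q\ln L_m^p+s_m\hat\chi,\qquad s_m:=\sum_{j=m+1}^n\frac{n-j}{j(n-1)}.$$

Taking $m=0$ loses a factor $\ln n$ through $s_0$. We instead stop after a quarter of the pairs and bound the remaining permanent by Proposition 3. This introduces $\Lambda$, which the second lemma controls with no assumption of a spectral gap.

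**Lemma 15.** *We have $\chi\leqslant\Lambda\leqslant6\,T$.*

We first deduce the theorem. By Proposition 1(a), Proposition 1(c) and Proposition 3,

$$\mathbb E_Q\ln L_m^p\leqslant\mathrm{KL}(Q^{(m)}\,\|\,\pi^{\otimes m})+\ln\mathbb E_{\pi^{\otimes m}}L_m^p\leqslant\frac mnT+\Lambda.$$

The function $t\mapsto t\ln t-t^2/(2n)$ is convex on $[0,n]$, and $p=\mathbb E[w_{11}\,|\,z_1]$. Jensen's inequality therefore gives $J\geqslant(\mathbb E[w_{11}^2]-\rho(p^2))/(2n)$, that is,

$$\hat\chi\leqslant\chi+2nJ.$$

Choose $k=\lceil n/4\rceil$ and $m=n-k$, and let $\delta:=k/n\geqslant1/4$. Then $k-1\leqslant(n-1)/4$ and $m+1\geqslant3n/4$, so

$$s_m\leqslant\frac{k(k-1)}2\cdot\frac4{3n(n-1)}\leqslant\frac\delta6.$$

Substituting these three estimates into Lemma 14 and using Lemma 15,

$$\delta\,nJ\leqslant(2-\delta)T+\Lambda+\frac\delta6(\chi+2nJ)\leqslant8\,T+\frac\delta3\,nJ.$$

Hence $nJ\leqslant12\,T/\delta\leqslant48\,T$, which is Theorem 10.

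*Proof of Lemma 14.* Let $N_j:=j^{-2}\sum_{a,b\leqslant j}w_{ab}$. With the convention $0/0=0$, define

$$r:=\frac{\prod_{j\leqslant m}p(z_j)}{L_m^p}\prod_{j=m+1}^n\frac{w_{jj}}{N_j}.$$

We claim that $\mathbb Er\leqslant1$. Let $G_j=\mathfrak S_j\times\mathfrak S_j$ act by permuting the first $j$ entries of $\mathcal X$ and of $\mathcal Y$ separately. This action preserves $\rho^{\otimes n}$. The first factor of $r$ has average at most $1$ over $G_m$. By equivariance, $w_{jj}/N_j$ is invariant under $G_{j-1}$ and has average at most $1$ over $G_j$. Averaging successively over $G_m,G_{m+1},\dots,G_n$ removes the factors one at a time, which proves the claim.

Jensen's inequality now gives $\mathbb E_Q\ln r\leqslant\mathbb E_Q\ln q$. All logarithms involved are $Q$-integrable. For $w_{jj}$ and $p(z_j)$ this follows from (3.1). For the denominators it follows from $w_{jj}/j^2\leqslant N_j\leqslant n$ and $\prod_{j\leqslant m}p(z_j)/m!\leqslant L_m^p\leqslant n^m$.

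Write $I_0:=\rho(p\ln p)$. Then $\mathbb E_Q\ln q=T+nI_0$, while $\mathbb E_Q\ln p(z_j)=I_0$ and $\mathbb E_Q\ln w_{jj}=J+I_0$. Consequently,

$$(n-m)J\leqslant T+\mathbb E_Q\ln L_m^p+\sum_{j=m+1}^n\mathbb E_Q\ln N_j.$$

By (3.1), $\mathbb E_Qw_{aa}=1+\hat\chi$. Each row of $w$ sums to $n$, so exchangeability gives $\mathbb E_Qw_{ab}=1-\hat\chi/(n-1)$ for $a\neq b$. Therefore

$$\mathbb E_Q\ln N_j\leqslant\mathbb E_QN_j-1=\hat\chi\Big(\frac1j-\frac{j-1}{j(n-1)}\Big)=\hat\chi\,\frac{n-j}{j(n-1)}.$$

Summing over $j$ finishes the proof. □

For Lemma 15 we need an elementary inequality, which we prove last.

**Proposition 16.** *Let $u_1,\dots,u_M\in[-1,1]$ and $U:=\sum_tu_t/t$. Then*

$$e^{U/4}-1-\frac U4\leqslant\frac1{12}\sum_tu_t^2.$$

*Proof of Lemma 15.* We show that one matched pair must carry information about the initial point of another pair.

*Step 1: reduction to three points.* Under both $Q$ and $\pi^{\otimes n}$, the vector $\mathcal X$ has law $\mu^{\otimes n}$. Apply Proposition 1(b) conditionally on $\mathcal X$, and then conditionally on $z_1$. This gives

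$$T\geqslant n\,\mathrm{KL}\big(\mathrm{Law}_Q(z_1,x_2,\dots,x_n)\,\|\,\pi\otimes\mu^{\otimes(n-1)}\big)\geqslant n(n-1)\,I,\tag{5.1}$$

where $I:=\mathrm{KL}(\mathrm{Law}_Q(x_1,y_1,x_2)\,\|\,\pi\otimes\mu)$.

*Step 2: the constraint imposed by matching.* Let $h$ be bounded with $\rho(h)=0$. The sum $\sum_{a,b}h(x_a,y_b)$ is unchanged by shuffling, so it has mean zero under $Q$. Separating its diagonal terms gives

$$\mathbb E_Qh(x_2,y_1)=-\frac{\pi(h)}{n-1}.\tag{5.2}$$

*Step 3: test functions.* Starting from $k_1:=p$, define

$$\ell_t(x',x):=\int k_t(x',y)p(x,y)\,\mathrm d\nu(y),\qquad k_{t+1}(x',y):=\int\ell_t(x',x)p(x,y)\,\mathrm d\mu(x).$$

Each function is an average of the preceding one, so all take values in $[0,n]$. Their expansions are

$$k_t=1+\sum_i\lambda_i^{2t-1}\phi_i\otimes\psi_i,\qquad\ell_t=1+\sum_i\lambda_i^{2t}\phi_i\otimes\phi_i.$$

Set

$$u_t(x,y,x'):=\frac{\ell_t(x',x)-k_t(x',y)}n=\frac1n\sum_i\lambda_i^{2t-1}\phi_i(x')\big(\lambda_i\phi_i(x)-\psi_i(y)\big),$$

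so that $|u_t|\leqslant1$. Under $\pi\otimes\mu$, each $u_t$ has mean zero. Since $\mathbb E_\pi(\lambda_i\phi_i(x)-\psi_i(y))^2=1-\lambda_i^2$, we also have

$$\sum_{t\geqslant1}\mathbb E_{\pi\otimes\mu}u_t^2=\frac1{n^2}\sum_i\sum_{t\geqslant1}\lambda_i^{4t-2}(1-\lambda_i^2)\leqslant\frac\chi{n^2}.\tag{5.3}$$

Under $Q$, the points $x_1,x_2$ are independent, so $\mathbb E_Q\ell_t(x_2,x_1)=1$. Applying (5.2) to $h=k_t-1$ then gives

$$\mathbb E_Qu_t(x_1,y_1,x_2)=\frac1{n(n-1)}\sum_i\lambda_i^{2t}.\tag{5.4}$$

*Step 4: summing over $t$.* Let $U:=\sum_{t\leqslant M}u_t/t$. Apply Proposition 1(a) to $U/4$,and use $\ln v\leqslant v-1$, Proposition 16 and (5.3). We get

$$I\geqslant\frac14\mathbb E_QU-\mathbb E_{\pi\otimes\mu}\Big[e^{U/4}-1-\frac U4\Big]\geqslant\frac14\mathbb E_QU-\frac\chi{12n^2}.$$

By (5.1) and (5.4),

$$T\geqslant\frac14\sum_i\sum_{t\leqslant M}\frac{\lambda_i^{2t}}t-\frac\chi{12}.$$

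Letting $M\to\infty$ gives $T\geqslant\Lambda/4-\chi/12$. In particular $\Lambda$ is finite, and $\chi\leqslant\Lambda$ yields $T\geqslant\Lambda/6$. □

*Proof of Proposition 16.* Put $\Phi(v):=e^{v/4}-1-v/4$, $v:=\sum_t|u_t|/t$ and $V:=\sum_tu_t^2$. Then $\Phi(U)\leqslant\Phi(v)$.

Suppose that $v\leqslant4$. Cauchy–Schwarz gives $v^2\leqslant1.65\,V$. Since $\Phi(v)/v^2$ is increasing,

$$\Phi(v)\leqslant\frac{e-2}{16}\cdot1.65\,V\leqslant\frac V{12}.$$

Suppose that $v>4$, and let $H_s:=\sum_{t\leqslant s}1/t$. For an integer $s\geqslant1$ and $a\in[0,1]$, the quantity $a/t-a^2/(2s)$ is at most $1/t-1/(2s)$ if $t\leqslant s$, and at most $s/(2t^2)$ if $t>s$. Summing and using $\sum_{t>s}t^{-2}\leqslant1/s$ gives

$$v-\frac V{2s}\leqslant H_s.$$

Take the largest $s$ with $H_s\leqslant v-1$. Then $V\geqslant2s$, and $v-1<H_{s+1}\leqslant3/2+\ln s$. Hence $e^v\leqslant e^{5/2}V/2$. Since $\Phi'\leqslant\Phi$ on $[4,\infty)$,

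$$\Phi(v)\leqslant\Phi(4)e^{v-4}\leqslant\frac{(e-2)e^{-3/2}}2\,V\leqslant\frac V{12}.\qquad\square$$

## 6 PROOFS OF THEOREM 8 AND PROPOSITION 9

*Proof of Theorem 8.* Apply the notation of Section 5 to $Q_G$. For $n=1$, (4.1) gives $B_1=\mathcal E_1$. For $n\geqslant2$, (4.1) and Lemma 14 with $m=0$ give

$$n(B_n-\mathcal E_n)\leqslant nJ-T\leqslant\hat\chi\,\ln(en).\tag{6.1}$$

Let $\mathbb P_\tau$ and $\mathbb E_\tau$ refer to the Gibbs permutation given the samples, and put $\gamma_{ab}:=w_{ab}/n=\mathbb P_\tau(\tau(a)=b)$. Then $1+\hat\chi=\mathbb E\sum_{a,b}\gamma_{ab}^2$. We bound this sum by exchanging partners.

Partition $\mathbb R^d$ into cubes of diameter $(2\eta)^{-1/2}$. Let $C_a(\tau)$ be the set of indices $a'$, including $a$, whose midpoint $(x_{a'}+y_{\tau(a')})/2$ lies in the same cube as that of $a$. Exchanging partners between two pairs $(x,y)$ and $(x',y')$ with midpoints in one cube increases $\eta$ times the cost by

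$$2\eta\langle x-x',y-y'\rangle\leqslant2\eta\Big\|\frac{x+y}2-\frac{x'+y'}2\Big\|^2\leqslant1.$$

Fix $a$ and $b$. For $\tau(a)=b$ and $a'\in C_a(\tau)$, the permutation $\tau'=\tau\circ(a\ a')$ is therefore at least $1/e$ times as likely as $\tau$. The map $(\tau,a')\mapsto\tau'$ is injective, because $a'=(\tau')^{-1}(b)$. Summing probabilities gives

$$\gamma_{ab}\,\mathbb E_\tau\big[|C_a|\,\big|\,\tau(a)=b\big]\leqslant e.$$

By Jensen's inequality, $\gamma_{ab}\leqslant e\,\mathbb E_\tau[\,1/|C_a|\mid\tau(a)=b\,]$. Hence

$$\sum_{a,b}\gamma_{ab}^2\leqslant e\,\mathbb E_\tau\sum_a\frac1{|C_a|}=e\,\mathbb E_\tau[\text{number of cubes containing a midpoint}].$$

Let $R:=\sigma\sqrt{2\ln(en)}$. Each coordinate of each sample point is farther than $R$ from its mean with probability at most $1/n$. On average, at most $2d$ pairs contain such a point. The other midpoints lie in a fixed cube of side $2R$, which meets $\lesssim(1+\eta R^2)^{d/2}$ cubes of the partition. Thus $\hat\chi\lesssim(1+\eta\sigma^2\ln(en))^{d/2}$, and (6.1) completes the proof. □

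*Proof of Proposition 9(i).* Call the two balls $A_-$ and $A_+$. For $x,y\in A_-$ and $x',y'\in A_+$, we have $\langle x'-x,y'-y\rangle\geqslant2$. So (2.1) gives

$$p_\star(x,y')\,p_\star(x',y)\leqslant e^{-4\eta}\,p_\star(x,y)\,p_\star(x',y').$$

Integrating, we find $\pi_\star(A_-\times A_+)\,\pi_\star(A_+\times A_-)\leqslant e^{-4\eta}/4$. The two factors are equal by the marginal constraints. A pair drawn from $\pi_\star$ therefore crosses between the balls with probability at most $e^{-2\eta}$.

Under $Q_G$, the number $K$ of crossing pairs is at least $n|\hat\mu_n(A_+)-\hat\nu_n(A_+)|$. This is the absolute difference of two independent $\mathrm{Bin}(n,1/2)$ variables, and has mean $n\binom{2n}n4^{-n}\geqslant\sqrt n/2$. Proposition 1(a), applied to $\eta K$, yields

$$n\mathcal E_n\geqslant\frac{\eta\sqrt n}2-ne^{-2\eta}(e^\eta-1)\geqslant\frac{\eta\sqrt n}2-n\eta e^{-\eta}\geqslant\frac{\eta\sqrt n}4.\qquad\square$$

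*Proof of Proposition 9(ii).* Let $\alpha,\beta$ be any probability measures on a fixed ball, with means $m_\alpha,m_\beta$, and put $h(x,y):=2\langle x-m_\alpha,y-m_\beta\rangle$. Their entropic plan has density $e^{a(x)+b(y)+\eta h(x,y)}$, where we may take $\beta(e^b)=1$. The marginal constraints read

$$e^{-a(x)}=\beta\big(e^{b+\eta h(x,\cdot)}\big),\qquad e^{-b(y)}=\alpha\big(e^{a+\eta h(\cdot,y)}\big).$$

They first give $a,b=O(\eta)$. Since $h$ is centered in each variable, substituting back gives $a,b=O(\eta^2)$. The density is thus $1+\eta h+O(\eta^2)$, uniformly in $\alpha,\beta,x,y$.

For our marginals, $h=2\langle x,y\rangle$. For their empirical versions, the corresponding function at $z_1$ is $\hat h:=2\langle x_1-\bar x,y_1-\bar y\rangle$, where bars denote sample means. Put $v:=\rho(h^2)>0$ and $\theta:=1-(1-1/n)^2=(2n-1)/n^2$. Independence gives

$$\mathbb E[\hat h\,|\,z_1]=(1-\theta)h(z_1),\qquad\mathbb E\hat h^2=(1-\theta)v,\qquad\mathbb E(\hat h-h(z_1))^2=\theta v.$$

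Also $L^\star=1+\frac\eta n\sum_{a,b}h(x_a,y_b)+O(\eta^2)$ for fixed $n$, and $\frac1n\sum_{a,b}h(x_a,y_b)$ has second moment $v$.

Two probability densities with uniform expansions $1+\eta u+O(\eta^2)$ and $1+\eta u'+O(\eta^2)$ have relative entropy $\frac{\eta^2}2\mathbb E(u-u')^2+O(\eta^3)$. We apply this to the formula of Lemma 12, to the equality case of Lemma 13, and to the endpoint density $\mathbb E[p_n(z_1)\,|\,z_1]$ of $\hat D_n$ (Stromme, 2023, Proposition 9). The results are

$$\mathcal E_n\sim\frac{\eta^2v}{2n},\qquad B_n\sim\frac{\eta^2v}2\,\theta,\qquad\mathrm{KL}(\hat D_n\,\|\,D_\star)\sim\frac{\eta^2v}2\,\theta^2.$$

Taking ratios proves both limits. □

## 7 CONCLUSION

For marginals with finite second moment and finite entropy, the bias of the empirical entropic OT cost determines, within a factor of $48$, how closely two independent samples can be matched into independent Schrödinger bridge paths. Upper and lower bounds for either problem therefore transfer to the other.

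We have not determined the best constant, and Proposition 9 raises the question of whether $\mathcal E_n\geqslant B_n/2$ always holds. Our lower bound also requires as many paths as samples, and does not apply to procedures that return fewer. Finally, it would be useful to know whether a rounding of the Sinkhorn plan can achieve error $O(B_n)$ for all such marginals, since this would avoid sampling a Gibbs permutation.
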